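# On the bias of K-fold cross-validation with frozen hyper-parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** K-fold cross-validation (CV) is known to misestimate the risk of some uniformly stable learners. In the known examples, a penalty level or a step size changes with the size of the training set. This paper determines how much bias remains when the hyper-parameters are *frozen*, that is, identical on the folds and on the full sample. For convex regularized risk minimization with stability constant $\beta$, the bias term $n\beta/K$ of existing bounds can be replaced by $\sqrt{\beta/K}$, so that K-fold CV is consistent as soon as $\beta\to0$. The same rate holds for arbitrary losses and penalties, without convexity or smoothness, on average over the penalty level. Both rates are optimal when $K\beta$ is small, and there are exceptional penalty levels at which K-fold CV is inconsistent. We also bound the bias for stochastic gradient descent. Finally, freezing does not replace bias correction: for a support vector machine, the K-fold error can be of order $n^{-1/4}$ while the corrected estimate has error $O(n^{-1/2})$.

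## 1 INTRODUCTION

K-fold cross-validation (Stone, 1974) evaluates a predictor trained on $n$ observations by testing predictors trained on $n-n/K$ observations. Uniform stability (Bousquet and Elisseeff, 2002) gives a simple bound on the resulting bias. If deleting one observation changes the loss by at most $\beta$, then deleting a fold changes it by at most $n\beta/K$. For fixed $K$ this does not vanish, even when $\beta$ is of order $1/n$.

Aghbalou, Portier and Sabourin (2023) showed that a bias of this size occurs for regularized empirical risk minimization and for stochastic gradient descent (SGD). They also proved that the correction of Burman (1989) removes it. Their two examples share a feature: the penalty level in the first, and the step size in the second, is a function of the number of training points. If the folds use the same value as the full sample, both examples have zero bias. This suggests the following question.

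- Can a stable risk minimizer still defeat K-fold CV when its hyper-parameters are frozen? If so, how large can the error be?

**Related Work on the Bias of K-fold CV.** Much of the stability literature studies the fluctuations of CV around the risk of the *fold* predictors (Kale et al., 2011; Bayle et al., 2020; see Lei, 2025, for a survey). General bounds for the *full-sample* predictor either assume stability under deletion of an entire fold (Abou-Moustafa and Szepesvári, 2017) or add up $n/K$ single deletions. The second route is taken by Aghbalou et al. (2023) and by Zou et al. (2026). The latter obtain sharp rates for smooth problems whose dimension is proportional to $n$. Iyengar et al. (2024) show, under smoothness and convergence-rate assumptions, that K-fold CV can be less accurate than the training error.

For unpenalized minimizers, one can compare both the fold risk and the full-sample risk with the optimal risk (Kearns and Ron, 1999). With a penalty, this only controls the *penalized* risk (Shalev-Shwartz et al., 2010). Under strong convexity, a version of Theorem 3.1 below without the gain in $K$ can be deduced from that control. We know of no earlier counterpart to our results for general minimizers or to our lower bounds.

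**Contributions and Outline.** Section 2 sets out the framework. Our results are as follows.

1. We find the worst-case order of the K-fold error for three classes of frozen minimizers (Sections 3 and 4). For losses in $[0,1]$ and $K\beta$ below an absolute constant, it is $n^{-1/2}$ plus the following term.

   | Class of learners | Exact order |
   |---|---|
   | Convex loss, bounded squared-norm penalty, every level | $\sqrt{\beta/K}$ |
   | Any loss and penalty, on average over the level | $\sqrt{\beta/K}$ |
   | Any loss and penalty, every level, if an uninformative observation exists | $\min\{1,\beta\sqrt{n/K}\}$ |

   We also bound the bias of SGD with a frozen step size and number of iterations.

2. We construct a single problem, with a bounded loss and a frozen $O(1/n)$-stable minimizer, on which K-fold CV is inconsistent for every fixed $K$ (Section 4.2).

3. We show that bias correction improves the rate for the standard support vector machine (SVM), even with a frozen penalty. This holds for risk estimation (Section 5) and for model selection (Section 6).

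## 2 BACKGROUND, NOTATIONS AND WORKING ASSUMPTIONS

### 2.1 Notations

Let $O_1,\dots,O_n$ be independent with law $P$ on $\mathcal Z$, and let $\ell:\mathcal G\times\mathcal Z\to\mathbb R$ be a loss. Write $R(g)=\int\ell(g,o)\,dP(o)$, and write $\widehat R_S(g)$ for the average loss on a sample $S$. Index sets are identified with the corresponding samples.

A learner $\mathcal A$ maps finite samples to $\mathcal G$. It ignores the order of the sample and, except for SGD, is deterministic. All maps are assumed measurable. The letters $c,C$ denote positive absolute constants.

Let $K\ge2$ divide $n$, and partition $[n]$ into equal folds $V_1,\dots,V_K$. The training sets $T_j=[n]\setminus V_j$ have size $n_T=n-n/K$, which we assume is at least $2$. Put $g_j=\mathcal A(T_j)$ and $g_0=\mathcal A([n])$. The K-fold estimate and its error are
$$
\widehat R_{CV}=\frac1K\sum_{j=1}^K\widehat R_{V_j}(g_j),\qquad 
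\operatorname{Err}(\mathcal A)=\mathbb E\big|\widehat R_{CV}-R(g_0)\big|.
$$
We also write $\operatorname{Bias}(\mathcal A)=|\mathbb E[\widehat R_{CV}-R(g_0)]|$, which is at most $\operatorname{Err}(\mathcal A)$.

Burman's corrected estimate is $\widehat R^{corr}_{CV}=\widehat R_{CV}-\Gamma$, where
$$
\Gamma=\frac1K\sum_{j=1}^K\big[\widehat R_{[n]}(g_j)-\widehat R_{[n]}(g_0)\big].
$$
Equivalently (Arlot, 2008),
$$
\widehat R^{corr}_{CV}=\widehat R_{[n]}(g_0)+\frac{K-1}{K}\,\widehat\omega,\qquad 
\widehat\omega=\frac1K\sum_{j=1}^K\big[\widehat R_{V_j}(g_j)-\widehat R_{T_j}(g_j)\big].\tag{2.1}
$$

### 2.2 Stability and Frozen Minimizers

**Assumption 1 (Stable learner).** Every output $g$ of $\mathcal A$ satisfies $0\le\ell(g,\cdot)\le L$. If $|S|\ge n_T$ and $S'$ is obtained by deleting one point from $S$, then
$$
\sup_{o\in\mathcal Z}|\ell(\mathcal A(S),o)-\ell(\mathcal A(S'),o)|\le\beta .
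$$

**Definition 2.1.** Let $\Omega:\mathcal G\to[0,\infty)$ and $\lambda>0$. A *frozen minimizer* is a learner $\mathcal A_\lambda$ such that, for every sample $S$,
$$
\mathcal A_\lambda(S)\in\operatorname*{arg\,min}_{g\in\mathcal G}J_S(g),\qquad J_S=\widehat R_S+\lambda\Omega .
$$

The level $\lambda$ may depend on $n$, but it must be the same in all $K+1$ fits. Keeping the cost parameter of a *summed* loss fixed does not freeze $\lambda$.

The following fact is standard. Its proof is recalled in Appendix A.

**Fact 2.1.** Let $\mathcal G$ be a convex subset of a Hilbert space. If every $\ell(\cdot,o)$ is $G$-Lipschitz and every $J_S-\mu\|\cdot\|^2$ is convex, then the stability condition holds with $\beta=G^2/(\mu n_T)$.

Throughout, we set
$$
\varepsilon_n=8\beta+2L/\sqrt n .
$$
Under Assumption 1, the training error and the corrected estimate both have mean absolute error at most $\varepsilon_n$ (Lemma B.1).

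## 3 UPPER BOUNDS FOR K-FOLD WITH FROZEN HYPER-PARAMETERS

Our bounds for minimizers rest on an identity that replaces the summation of single deletions. Define the optimization gaps
$$
a_j=J_{[n]}(g_j)-J_{[n]}(g_0)\ge0,\qquad b_j=J_{T_j}(g_0)-J_{T_j}(g_j)\ge0 .
$$

**Lemma 3.1.** For every frozen minimizer and every dataset,
$$
\frac1K\sum_{j=1}^K(a_j+b_j)=\frac{\widehat\omega}{K}.
$$
Under Assumption 1, $\mathbb E[a_j+b_j]=\mathbb E\widehat\omega/K\le2\beta/K$ for every $j$.

*Proof.* Since the penalties cancel,
$$
J_{[n]}-J_{T_j}=\tfrac1K\big(\widehat R_{V_j}-\widehat R_{T_j}\big).
$$
These $K$ functions sum to zero. The identity follows by summing
$$
a_j+b_j=(J_{[n]}-J_{T_j})(g_j)-(J_{[n]}-J_{T_j})(g_0).
$$
The folds are exchangeable, and $\mathbb E\widehat\omega\le2\beta$ by Lemma B.1. ∎

### 3.1 Convex Regularized Risk Minimization

**Theorem 3.1.** Let $\mathcal G$ be a convex subset of a Hilbert space, let each $\ell(\cdot,o)$ be convex, and let $\Omega=\|\cdot\|^2$. Suppose that $\mathcal A_\lambda$ satisfies Assumption 1 and that its outputs satisfy $\lambda\|g\|^2\le\Pi$. Then, for every dataset,
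$$
|\Gamma|\le\widehat\omega/K+\sqrt{2\Pi\,\widehat\omega/K}.\tag{3.1}
$$
Consequently,
$$
\operatorname{Err}(\mathcal A_\lambda)\le2\sqrt{\Pi\beta/K}+\varepsilon_n .
$$

If $0\in\mathcal G$, comparison with the zero predictor allows $\Pi=\sup_o\ell(0,o)$. For the hinge loss this is $1$.

*Proof.* Strong convexity gives $a_j,b_j\ge\lambda\|g_j-g_0\|^2$. Hence
$$
\begin{aligned}
|\widehat R_{[n]}(g_j)-\widehat R_{[n]}(g_0)|
&\le a_j+\lambda\big|\|g_j\|^2-\|g_0\|^2\big|\\
&\le a_j+2\sqrt{\Pi\lambda}\,\|g_j-g_0\|\\
&\le a_j+\sqrt{2\Pi(a_j+b_j)} .
\end{aligned}
$$
Averaging over $j$ and using Jensen's inequality and Lemma 3.1 gives (3.1). It follows that $\mathbb E|\Gamma|\le\beta+2\sqrt{\Pi\beta/K}$. Now add the bound (B.1) on the error of the corrected estimate. ∎

### 3.2 Arbitrary Losses and Penalties

Without convexity, two nearly optimal predictors can split the objective very differently between loss and penalty. The next result shows that this cannot happen at many penalty levels. It requires no structure on $\mathcal G$, $\ell$ or $\Omega$.

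**Theorem 3.2.**

(a) Let $\Lambda\subset(0,\infty)$ be a Borel set with $W=\int_\Lambda d\lambda/\lambda\in(0,\infty)$. If $\mathcal A_\lambda$ satisfies Assumption 1 for every $\lambda\in\Lambda$, then
$$
\frac1W\int_\Lambda\operatorname{Err}(\mathcal A_\lambda)\,\frac{d\lambda}{\lambda}\le4\sqrt{\frac{L\beta}{KW}}+\varepsilon_n .
$$

(b) Fix $P,\ell,\Omega$ and $L$. For all $\lambda$ outside a countable set, the following holds: if $\mathcal A_\lambda$ satisfies Assumption 1 with $\beta\to0$ as $n\to\infty$, then $\operatorname{Err}(\mathcal A_\lambda)\to0$, uniformly in $K$.

*Sketch of proof.* The optimal value of $s\widehat R_{[n]}+\Omega$ is concave in $s=1/\lambda$, and its slope lies in $[0,L]$. The empirical risk of any near-minimizer is close to this slope, unless the slope changes quickly near $s$. The total change of the slope is at most $L$. Lemma 3.1 shows that the $g_j$ are near-minimizers. See Appendix C.1. ∎

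A bound at *every* level needs one more condition. Call $o_*\in\mathcal Z$ *blank* if $\ell(g,o_*)$ does not depend on $g$. An example is an observation with covariate $x=0$ in a linear model without intercept. A blank observation need not belong to the support of $P$.

**Theorem 3.3.** Suppose that $\mathcal A_\lambda$ satisfies Assumption 1 and that $\mathcal Z$ contains a blank observation. Then
$$
\mathbb E\sup_{o\in\mathcal Z}|\ell(g_j,o)-\ell(g_0,o)|\le10\,\beta\sqrt{n/K},
$$
and $\operatorname{Err}(\mathcal A_\lambda)\le10\,\beta\sqrt{n/K}+\varepsilon_n$.

*Sketch of proof.* Suppose that a near-minimizer had a much smaller penalized loss than the minimizer at some point $o$. Adding a few copies of $o$ to the sample would then move the output faster than stability allows. The blank observation separates the loss from the penalty. See Appendix C.2. ∎

Thus deleting $m=n/K$ random points costs $O(\beta\sqrt m)$ rather than $m\beta$. In the regime $\beta=O(1/n)$ considered by Aghbalou et al. (2023), the uncorrected K-fold estimate has error $O(n^{-1/2})$ under these assumptions.

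**Remark 3.1 (Penalty schedules).** Suppose that a learner uses the level $\lambda_t$ on samples of size $t$. Its K-fold estimate is that of the frozen learner $\mathcal A_{\lambda_{n_T}}$. Under the assumptions above, K-fold CV therefore estimates the risk of a full-sample fit, but at level $\lambda_{n_T}$ instead of $\lambda_n$.

### 3.3 Stochastic Gradient Descent

Consider the iteration $w_{k+1}=w_k-\alpha\nabla\ell(w_k,O_{i_k})$ in a Euclidean space, started at $w_0=0$. The indices $i_k$ are independent and uniform on the training set, and the output is $w_N$. Here freezing means that all fits use the same $\alpha$ and $N$.

**Theorem 3.4.** Let each $\ell(\cdot,o)$ be nonnegative, convex and $G$-Lipschitz, with a $(1/\alpha)$-Lipschitz gradient and $\ell(0,o)\le L$. Put $\nu=\alpha G^2$ and $\beta=N\nu/n$, and assume $\nu\le L$. Then
$$
\operatorname{Bias}(\mathrm{SGD})\le3\sqrt{L\beta/K}+8\beta+6\sqrt{L\nu}+2\nu\log(eN).
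$$

The proof is in Appendix D. Up to a constant factor, $\beta$ is the stability bound of Hardt et al. (2016). For $N\ge Kn$, the bias is $O(\sqrt{L\beta/K}+\beta\log n)$.

## 4 LOWER BOUNDS FOR THE K-FOLD ERROR OF FROZEN MINIMIZERS

### 4.1 Optimality of the Rates

**Theorem 4.1.** There is an absolute constant $c>0$ such that, whenever $1/n\le\beta\le c/K$, each of the following occurs for some problem satisfying Assumption 1 with $L=1$.

(a) The assumptions of Theorem 3.1 hold with $\Pi=1$, and $\operatorname{Bias}(\mathcal A_\lambda)\ge c\sqrt{\beta/K}$.

(b) The assumptions of Theorem 3.2(a) hold on an interval $\Lambda$ with $W=\log2$, and
$$\int_\Lambda\operatorname{Bias}(\mathcal A_\lambda)\,\frac{d\lambda}{\lambda}\ge c\sqrt{\beta/K}.$$

(c) The assumptions of Theorem 3.3 hold, and $\operatorname{Bias}(\mathcal A_\lambda)\ge c\min\{1,\beta\sqrt{n/K}\}$.

*Sketch of proof.* A frozen learner is not told the sample size, but it can read the size from the data. Take $P$ uniform on $2n/K$ symbols. On a training fold, all empirical frequencies are multiples of $1/n_T$. On the full sample, a constant fraction of them are, in expectation, well away from this lattice. A small periodic perturbation of a quadratic loss turns this difference into a change of risk while preserving convexity. See Appendix C.3. ∎

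A constant predictor with a Bernoulli$(1/2)$ loss has error of order $n^{-1/2}$. Also, $\beta\le\sqrt{\beta/K}$ when $K\beta\le1$. Together with Section 3, this proves the three exact orders stated in the introduction.

### 4.2 Inconsistency at an Exceptional Level

**Theorem 4.2.** There are a distribution, a loss with values in $[0,3]$ and a penalty, none depending on $n$ or $K$, with the following properties. The frozen minimizer $\mathcal A_1$ satisfies Assumption 1 with $\beta=8/n_T$, and for every fixed $K\ge2$,
$$
\limsup_{n\to\infty}\operatorname{Err}(\mathcal A_1)=\sin\Big(\log\frac{K}{K-1}\Big)>0 .
$$

*Proof.* Let $P$ be uniform on $[0,1]$, and let $\mathcal G$ consist of the finitely supported probability mass functions on $[0,1]$. Put $\phi(x)=x\sin^2(\log x)$, with $\phi(0)=0$, and $\Psi(g)=\sum_z\phi(g(z))\in[0,1]$. Define
$$
\ell(g,o)=\sum_z\big(g(z)-\mathbf 1\{z=o\}\big)^2+\Psi(g),\qquad\Omega=1-\Psi .
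$$
At $\lambda=1$ the terms in $\Psi$ cancel, so the unique minimizer is the empirical distribution. Since $|\phi'|\le2$, the loss is $4$-Lipschitz in the $\ell_1$ norm. Deleting one of $t$ points moves the empirical distribution by at most $2/t$ in that norm. This proves stability.

After training on $t$ points, the loss at a fresh point is almost surely $1+1/t+\sin^2(\log t)$. With $\kappa=\log(K/(K-1))$, this gives
$$
\widehat R_{CV}-R(g_0)=\frac1{n_T}-\frac1n-\sin(\kappa)\sin(2\log n-\kappa).
$$
Along the multiples of $K$, $\log n$ tends to infinity with vanishing increments. The claim follows. ∎

**Discussion.** The exceptional set in Theorem 3.2(b) and the blank observation in Theorem 3.3 therefore cannot be omitted. The example also gives inconsistency for a fixed bounded loss. As Aghbalou et al. (2023) point out, their own constructions need a loss bound that grows with $n$.

## 5 BIAS CORRECTED K-FOLD FOR SUPPORT VECTOR MACHINES

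The losses in Section 4 were designed for the purpose. We now show that the order $\sqrt\beta$ also occurs for the ordinary SVM, with
$$
\ell(g,(x,y))=(1-y\langle g,x\rangle)_+,\qquad\Omega(g)=\|g\|^2,\qquad\|x\|\le1 .
$$
Theorem 3.1 applies with $\beta=2/(n\lambda)$, $\Pi=1$ and $L=1+\lambda^{-1/2}$. It gives $\operatorname{Err}\le C/\sqrt{n\lambda}$ for $1/n\le\lambda\le1$.

**Theorem 5.1.** Fix $K\ge2$, and let $\lambda_n\to0$ with $n\lambda_n\to\infty$. There are distributions $P_n$ such that the SVM frozen at $\lambda_n$ satisfies
$$
\sqrt{n\lambda_n}\,\big(\widehat R_{CV}-R(g_0)\big)\longrightarrow\frac1{24(2K-1)}\quad\text{in probability}.
$$
On the same distributions, the training error and the corrected estimate have mean absolute error $O\big(1/(n\lambda_n)+n^{-1/2}\big)=o\big((n\lambda_n)^{-1/2}\big)$.

*Sketch of proof.* Two active margin constraints meet at an angle of order $\sqrt\beta$. Overfitting shifts one of them by an amount of order $\beta$ that depends on the sample size. Their intersection then moves by an amount of order $\sqrt\beta$. See Appendix C.4. ∎

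**Discussion.** For the classical choice $\lambda_n=n^{-1/2}$, the K-fold error in this example is of order $n^{-1/4}$, whereas the corrected estimate has error $O(n^{-1/2})$. Freezing restores consistency, but only the correction attains the rate $\beta+n^{-1/2}$.

## 6 APPLICATION TO HYPER-PARAMETER SELECTION

Consider a finite family $(\mathcal A^{(m)})_{m\in\mathcal M}$, for instance SVMs with different kernels and penalty levels. Let $\widehat m$ minimize the uncorrected K-fold estimate. The selected learner is then refitted on the full sample.

**Proposition 6.1.** Suppose that all the learners satisfy the assumptions of Theorem 3.1 with the same $\beta,L,\Pi$. Let $\delta\in(0,1)$ and $u=\log(e|\mathcal M|/\delta)$. With probability at least $1-\delta$,
$$
R\big(g_0^{(\widehat m)}\big)-\min_mR\big(g_0^{(m)}\big)\le C\Big(\sqrt{\frac{\Pi\beta u\log n}{K}}+\beta u\log n+L\sqrt{\frac un}\Big).
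$$
For selection by the corrected estimate, the first term can be removed.

Conversely, in the setting of Theorem 5.1, there is a data-independent predictor with the following property. Given the choice between this predictor and the SVM, K-fold CV incurs excess risk
$$
\frac{1+o_P(1)}{48(2K-1)\sqrt{n\lambda_n}},
$$
whereas the corrected estimate selects the better candidate with probability tending to one.

The proof is in Appendix C.5.

## 7 CONCLUSION

For stable risk minimizers, the bias of K-fold CV has two sources. One is a change of hyper-parameter between the folds and the final fit, which freezing removes. The other is the loss of data. Its worst-case order is $\sqrt{\beta/K}$, at every penalty level in the convex case and on average over the level in general. Burman's correction removes it up to the usual stability error.

Our results use the same loss for training and evaluation, so they do not cover the misclassification rate of an SVM. The matching lower bounds require $K\beta\le c$. For SGD we bound only the bias and do not claim optimality.

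## References

- Abou-Moustafa, K. and Szepesvári, C. (2017). An a priori exponential tail bound for k-folds cross-validation. arXiv preprint.
- Aghbalou, A., Portier, F. and Sabourin, A. (2023). On the bias of K-fold cross validation with stable learners. *AISTATS*. arXiv:2202.10211.
- Amir, I., Livni, R. and Srebro, N. (2022). Thinking outside the ball: optimal learning with gradient descent for generalized linear stochastic convex optimization. *NeurIPS*.
- Arlot, S. (2008). V-fold cross-validation improved: V-fold penalization. arXiv:0802.0566.
- Baillon, J.-B. and Haddad, G. (1977). Quelques propriétés des opérateurs angle-bornés et n-cycliquement monotones. *Israel J. Math.* 26.
- Bayle, P., Bayle, A., Janson, L. and Mackey, L. (2020). Cross-validation confidence intervals for test error. *NeurIPS*.
- Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *JMLR* 2.
- Bousquet, O., Klochkov, Y. and Zhivotovskiy, N. (2020). Sharper bounds for uniformly stable algorithms. *COLT*.
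- Burman, P. (1989). A comparative study of ordinary cross-validation, v-fold cross-validation and the repeated learning-testing methods. *Biometrika* 76.
- Feldman, V. and Vondrák, J. (2018). Generalization bounds for uniformly stable algorithms. *NeurIPS*.
- Griffiths, R. B. (1964). A proof that the free energy of a spin system is extensive. *J. Math. Phys.* 5.
- Hardt, M., Recht, B. and Singer, Y. (2016). Train faster, generalize better: stability of stochastic gradient descent. *ICML*.
- Iyengar, G., Lam, H. and Wang, T. (2024). Is cross-validation the gold standard to evaluate model performance? arXiv:2407.02754.
- Kale, S., Kumar, R. and Vassilvitskii, S. (2011). Cross-validation and mean-square stability. *ICS*.
- Kearns, M. and Ron, D. (1999). Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. *Neural Computation* 11.
- Klochkov, Y. and Zhivotovskiy, N. (2021). Stability and deviation optimal risk bounds with convergence rate O(1/n). *NeurIPS*.
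- Lei, J. (2025). A modern theory of cross-validation through the lens of stability. arXiv:2505.23592.
- Shalev-Shwartz, S., Shamir, O., Srebro, N. and Sridharan, K. (2010). Learnability, stability and uniform convergence. *JMLR* 11.
- Shamir, O. and Zhang, T. (2013). Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. *ICML*.
- Stone, M. (1974). Cross-validatory choice and assessment of statistical predictions. *JRSS B* 36.
- Zou, H., Rahnama Rad, K. and Maleki, A. (2026). A stability theory of cross-validation: bias and variance in high dimensions. arXiv:2612.22189.

## A MAIN TOOLS

Let $\mathbb E_i$ denote integration over $O_i$ alone. A function of the sample has *off-$i$ differences at most $\gamma$* if changing any one $O_k$, $k\ne i$, changes its value by at most $\gamma$.

The first tool is the covariance argument of Feldman and Vondrák (2018).

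**Lemma A.1.** Suppose that each $f_i$ takes values in $[0,L]$ and has off-$i$ differences at most $2\beta$. Then
$$
\mathbb E\Big|\frac1n\sum_{i=1}^n(f_i-\mathbb E_if_i)\Big|\le\beta+\frac{L}{2\sqrt n}.
$$

*Proof.* Each summand has second moment at most $L^2/4$. The operators $I-\mathbb E_i$ are self-adjoint and commute. For $i\ne k$, it follows that
$$
\langle(I-\mathbb E_i)f_i,(I-\mathbb E_k)f_k\rangle_{L^2}=\langle(I-\mathbb E_k)f_i,(I-\mathbb E_i)f_k\rangle_{L^2}\le\beta^2,
$$
because a variable with range at most $2\beta$ has variance at most $\beta^2$. The average thus has second moment at most $\beta^2+L^2/(4n)$. ∎

**Proposition A.1** (Bousquet et al., 2020, main moment bound in tail form). Suppose that each $\xi_i$ has off-$i$ differences at most $\gamma$, that $\mathbb E_i\xi_i=0$, and that $|\mathbb E[\xi_i\mid O_i]|\le M$. For $n\ge2$, with probability at least $1-\delta$,
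$$
\Big|\frac1n\sum_i\xi_i\Big|\le C\Big(\gamma\log n\,\log\frac e\delta+M\sqrt{\frac{\log(e/\delta)}n}\Big).
$$

**Proof of Fact 2.1.** Let $S'$ be obtained by deleting $o$ from a sample $S$ of size $t$, and let $g,g'$ be the two minimizers. The function $J_S-J_{S'}=(\ell(\cdot,o)-\widehat R_{S'})/t$ is $2G/t$-Lipschitz. Adding the two strong convexity inequalities gives
$$2\mu\|g-g'\|^2\le(2G/t)\|g-g'\|.$$
The losses therefore differ by at most $G^2/(\mu t)$. ∎

## B INTERMEDIATE RESULTS

Put $D_S=\widehat R_S(\mathcal A(S))-R(\mathcal A(S))$ and $D_{CV}=\widehat R_{CV}-K^{-1}\sum_jR(g_j)$.

**Lemma B.1.** Under Assumption 1, for every $S\subset[n]$ with $|S|\ge n_T$,
$$
|\mathbb ED_S|\le2\beta,\qquad\mathbb E|D_S|\le3\beta+\frac{L}{2\sqrt{|S|}},\qquad\mathbb E|D_{CV}|\le\beta+\frac L{2\sqrt n}.
$$
Moreover, $\mathbb E\widehat\omega\le2\beta$ and
$$
\mathbb E\big|\widehat R^{corr}_{CV}-R(g_0)\big|\le7\beta+2L/\sqrt n .\tag{B.1}
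$$

*Proof.* For $D_{CV}$, apply Lemma A.1 to $f_i=\ell(g_{j(i)},O_i)$, where $j(i)$ is the fold containing $i$.

For $D_S$, use $f_i=\ell(\mathcal A(S\setminus\{i\}),O_i)$ for $i\in S$. Two samples of size $|S|-1$ that differ in one point are both deletions from one sample of size $|S|$. So $f_i$ has off-$i$ differences at most $2\beta$. Stability also gives
$$
\Big|D_S-\frac1{|S|}\sum_{i\in S}(f_i-\mathbb E_if_i)\Big|\le2\beta,\tag{B.2}
$$
which proves both claims about $D_S$.

Finally, $\widehat\omega=D_{CV}-K^{-1}\sum_jD_{T_j}$ and $\mathbb ED_{CV}=0$, so $\mathbb E\widehat\omega\le2\beta$. As in Aghbalou et al. (2023), (2.1) writes the error of the corrected estimate as $D_{[n]}+(n_T/n)\widehat\omega$. The triangle inequality gives (B.1). ∎

The next lemma is a quantitative form of the convexity argument known in statistical mechanics as Griffiths' lemma (Griffiths, 1964).

**Lemma B.2.** Let $F:\mathcal G\to[0,L]$. There is a nonincreasing function $r:(0,\infty)\to[0,L]$ with the following property. If
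$$F(g)+\lambda\Omega(g)\le\inf(F+\lambda\Omega)+a,$$
then, for $s=1/\lambda$ and every $h>0$,
$$
r\big((1+h)s\big)-\frac ah\le F(g)\le r\Big(\frac s{1+h}\Big)+\Big(1+\frac1h\Big)a .
$$
Moreover, $\Delta_h(\lambda)=r(s/(1+h))-r((1+h)s)$ satisfies $\int_0^\infty\Delta_h(\lambda)\,d\lambda/\lambda\le2hL$.

*Proof.* The function $\Phi(s)=\inf(sF+\Omega)$ is concave, nondecreasing and $L$-Lipschitz. Let $r$ be its right derivative. For every $s'>0$,
$$
(s'-s)\,r(s')\le\Phi(s')-\Phi(s)\le sa+(s'-s)F(g).
$$
Taking $s'=(1+h)s$ and $s'=s/(1+h)$ gives the two inequalities. Integrating in the variable $\log s$ shows that the integral equals $2\log(1+h)\,[r(0+)-r(\infty)]$. ∎

## C DETAILED PROOFS

### C.1 Proof of Theorem 3.2

We may restrict $\mathcal G$ to $\{g:0\le\ell(g,\cdot)\le L\}$, since this set contains every output under consideration.

(a) Apply Lemma B.2 with $F=\widehat R_{[n]}$, to $g_0$ with $a=0$ and to $g_j$ with $a=a_j$. By Lemma 3.1, for every dataset and every $\lambda\in\Lambda$,
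$$
|\Gamma(\lambda)|\le\Delta_h(\lambda)+(1+1/h)\,\widehat\omega(\lambda)/K .
$$
Integrating over $\Lambda$ and then taking expectations gives
$$
\frac1W\int_\Lambda\mathbb E|\Gamma(\lambda)|\frac{d\lambda}\lambda\le\frac{2hL}W+\Big(1+\frac1h\Big)\frac{2\beta}K .
$$
The infimum of the right side over $h$ is $4\sqrt{L\beta/(KW)}+2\beta/K$. Adding (B.1) proves (a).

(b) Apply Lemma B.2 with $F=R$. Exclude the countably many $\lambda$ for which $r$ is discontinuous at $1/\lambda$. For $S\in\{[n],T_1,\dots,T_K\}$ and $g=\mathcal A_\lambda(S)$, Lemma B.1 gives
$$
\mathbb E[R(g)+\lambda\Omega(g)]\le\mathbb EJ_S(g)+2\beta\le\inf(R+\lambda\Omega)+2\beta .
$$
Hence $\mathbb E|R(g)-r(1/\lambda)|\le\Delta_h(\lambda)+2\beta(1+1/h)$. Together with the bound on $D_{CV}$, this yields $\limsup_n\sup_K\operatorname{Err}(\mathcal A_\lambda)\le2\Delta_h(\lambda)$. Now let $h\to0$. ∎

### C.2 Proof of Theorem 3.3

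The argument is a discrete analogue of the co-coercivity of smooth convex functions (Baillon and Haddad, 1977).

Put $\tilde\ell=\ell+\lambda\Omega$. For any two outputs $g,g'$, the optimality of each on its own sample gives
$$\lambda|\Omega(g)-\Omega(g')|\le\sup_o|\ell(g,o)-\ell(g',o)|.$$
So the learner is $2\beta$-stable for the loss $\tilde\ell$.

Fix a sample $S$ of size $t\ge n_T$ and a point $o$. Let $S_k$ consist of $S$ and $k$ additional copies of $o$, and set
$$
M_k=\min_g\big[tJ_S(g)+k\tilde\ell(g,o)\big].
$$
The bracket equals $(t+k)J_{S_k}(g)$, so the minimum is attained at $\mathcal A_\lambda(S_k)$. Therefore
$$
M_k\ge M_{k-1}+\tilde\ell(\mathcal A_\lambda(S_k),o)\ge M_{k-1}+\tilde\ell(\mathcal A_\lambda(S),o)-2k\beta .
$$
Sum these inequalities and use $M_k\le tJ_S(g)+k\tilde\ell(g,o)$. For every $g$ and every $k\ge1$, we obtain
$$
\tilde\ell(\mathcal A_\lambda(S),o)-\tilde\ell(g,o)\le\frac tk\big[J_S(g)-\min J_S\big]+(k+1)\beta .
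$$
Applying this with $(S,g)=([n],g_j)$ and with $(S,g)=(T_j,g_0)$ gives
$$
\sup_o|\tilde\ell(g_j,o)-\tilde\ell(g_0,o)|\le\frac nk(a_j+b_j)+(k+1)\beta .
$$
Put $m=n/K$ and $k=\lceil\sqrt{2m}\rceil$. By Lemma 3.1, the right side has expectation at most $\beta(2m/k+k+1)\le5\beta\sqrt m$.

At the blank observation, the difference of penalized losses is $\lambda(\Omega(g_j)-\Omega(g_0))$. Passing from $\tilde\ell$ to $\ell$ therefore at most doubles the bound. The bound on $\operatorname{Err}$ follows by adding $\mathbb E|D_{CV}|$. ∎

### C.3 Proof of Theorem 4.1

**Construction.** Set
$$
G=\sqrt{n\beta}\ge1,\qquad d=\frac{2n}K,\qquad\epsilon=\frac G{2n_T},\qquad\zeta=\epsilon\sqrt d,\qquad\eta=10^{-3}.
$$
Then $\beta/(2K)\le\zeta^2\le2\beta/K$. Take $B=1$ in parts (a) and (b), and $B=\min\{G,\sqrt{K/\beta}\}$ in part (c).

Let $P$ be uniform on $[d]$. Predictors have the form $g=(v,B+y)\in\mathbb R^{d+1}$, where $|y|\le1/B$ and each $v_k$ lies in the interval
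$$
I=\{\epsilon(x-n_T/d):0\le x\le18K\}.
$$
This interval contains $0$, because $n_T/d=(K-1)/2$. Define
$$
H(v)=\frac1d\sum_{k=1}^d\sin^2\!\big(\pi(v_k/\epsilon+n_T/d)\big),\qquad\chi(v,y)=\zeta^2\sin(y/\zeta)H(v),
$$
$$
\ell(g,z)=C_1-G\Big(v_z-\frac1d\sum_kv_k\Big)+\frac{\|v\|^2+y^2}2-By+\eta\chi(v,y).
$$
The learner minimizes
$$
\widehat R_S(g)+\tfrac12\|v\|^2+\lambda(B+y)^2 .\tag{C.1}
$$

In parts (a) and (c), take $\lambda=1/2$, so that the penalty is $\lambda\|g\|^2$. In part (c), also add to $\mathcal Z$ a blank point with loss $0$ and probability $0$. In part (b), let $\lambda$ range over $[1/2,1]$ and count the term $\frac12\|v\|^2$ in (C.1) as part of the loss, so that $\Omega=(1+y)^2$.

**Checking the assumptions.** Direct differentiation gives
$$
|\partial_{v_k}\chi|\le\pi\epsilon,\quad|\partial_y\chi|\le\zeta,\quad
\|\nabla_v^2\chi\|_{op}\le2\pi^2,\quad\|\partial_y\nabla_v\chi\|\le\pi,\quad|\partial_y^2\chi|\le1 .
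$$
Thus $\|\nabla^2\chi\|_{op}<25$, and $\ell$ is convex.

On $\mathcal G$, we have $G|v_k|\le18K\beta$ and $\|v\|^2\le648K\beta$. Both are at most $1$ if $c$ is small. Also $|By|\le1$ and $B\le G$. For a suitable absolute constant $C_1$, the loss therefore lies in $[0,2C_1]$ and is $CG$-Lipschitz. Fact 2.1, with $\mu=1/2$, gives the stability constant $C\beta$.

Dividing the loss and the penalty by one absolute constant now gives Assumption 1 with $L=1$ and the prescribed $\beta$. This leaves the minimizers unchanged and divides the bias by that constant, so we continue with the undivided problem. In part (a), $0\in\mathcal G$, so the divided problem has $\Pi=1$.

**The minimizers.** Let $Q_k$ be the frequency of the symbol $k$ in $S$. Without the term $\eta\chi$, the minimizer of (C.1) is
$$
v_k^*=\epsilon\big(\min\{n_TQ_k,18K\}-n_T/d\big),\qquad y^*=B\,\frac{1-2\lambda}{1+2\lambda}.
$$
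Here $y^*=0$ in parts (a) and (c), and $y^*\in[-1/3,0]$ in part (b).

On a training fold, every $n_TQ_k$ is an integer. Hence $H(v^*)=0$ and $\nabla H(v^*)=0$, so $\nabla\chi(v^*,y^*)=0$. By convexity, $(v^*,y^*)$ is also the minimizer of the perturbed objective.

On the full sample, the minimizer $(v,y)$ satisfies
$$
v_k=\operatorname{proj}_I\Big(\frac G2\Big(Q_k-\frac1d\Big)-\frac\eta2\partial_{v_k}\chi\Big),\qquad 
y=y^*-\frac{\eta\zeta}{1+2\lambda}\cos(y/\zeta)H(v).
$$
The constraint on $y$ is inactive, because $|y^*|\le1/(3B)$ and $\zeta\le\sqrt2/B$. These equations give $|v_k-v_k^*|\le\pi\eta\epsilon/2$, then $|H(v)-H(v^*)|\le5\eta$, and also $|y-y^*|\le\eta\zeta$. Consequently,
$$
y-y^*=-\frac{\eta\zeta}{1+2\lambda}\big[\cos(y^*/\zeta)H(v^*)+\rho\big],\qquad|\rho|\le6\eta .\tag{C.2}
$$

**Distance to the lattice.** On the full sample, $n_TQ_k=M-M/K$, where $M$ is binomial with parameters $n$ and $p=K/(2n)\le1/2$. We claim that $\mathbb E\sin^2(\pi M/K)\ge1/18$.

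If $K\ge16$, Chebyshev's inequality gives $\mathbb P(|M-K/2|\le K/4)\ge1/2$, so the expectation is at least $1/4$. If $K<16$, the inequality $\sin(\pi/K)\ge2/K$ gives
$$
|\mathbb Ee^{2\pi iM/K}|=\big(1-4p(1-p)\sin^2(\pi/K)\big)^{n/2}\le e^{-2/K}.
$$
The expectation is then at least $(1-e^{-1/8})/2>1/18$, which proves the claim.

By Markov's inequality, $\mathbb P(n_TQ_k>18K)\le1/36$. Hence $\mathbb EH(v^*)\ge1/36$ on the full sample.

**The bias.** The term of the loss that depends on $z$ has mean zero under $P$. For both sample sizes, the risk of the minimizer is therefore
$$
C_1+\tfrac12(y^*)^2-By^*-(B-y^*)(y-y^*)+O(\|v\|^2+\zeta^2).
$$
Since $0\in I$, we have $\mathbb E\|v^*\|^2\le G^2/(4n_T)\le\beta/2$. Also $\|v-v^*\|\le\zeta$. The remainder thus has expectation $O(\beta)$.

Recall that $\mathbb E\widehat R_{CV}=\mathbb ER(g_1)$, that $y=y^*$ on a training fold, and that $B-y^*\ge B$. Whenever $|\cos(y^*/\zeta)|\ge1/2$, (C.2) gives
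$$
\operatorname{Bias}\ge\frac{B\eta\zeta}3\Big(\frac1{72}-6\eta\Big)-C\beta\ge c'B\sqrt{\beta/K}.
$$
The last step holds with an absolute constant $c'>0$ when $K\beta$ is small enough, because $\beta=\sqrt{K\beta}\,\sqrt{\beta/K}$.

In parts (a) and (c) the cosine equals $1$, which proves both claims. In part (b), the cosine condition holds on at least half of the interval $y^*\in[-1/3,0]$. The map $\log\lambda\mapsto y^*$ is a fixed diffeomorphism onto this interval, so the condition holds on a constant fraction of $\Lambda$. ∎

### C.4 Proof of Theorem 5.1

Put $\theta=(n\lambda_n)^{-1/2}$, so that $\theta\to0$ and $n^{-1/2}=o(\theta)$. Let $q=1/3+\theta/4$. Let $U$ be uniform on $[n^3]$, and let $e_U$ be the corresponding basis vector. Draw $\xi\in\mathbb R^{2+n^3}$ from three equally likely types:
$$
\text{type 1: }\big(2(1-\theta q),\ \theta,\ \theta\sqrt{n/3}\,e_U\big),\qquad
\text{type 2: }(2,0,0),\qquad\text{type 3: }(0,1,0).
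$$
Let $Y$ be an independent random sign and $X=Y\sqrt{2\lambda_n}\,\xi$. Then $\|X\|^2\le2/3+o(1)$. Take $\mathcal Z$ to be the support of $(X,Y)$.

In the variable $w=\sqrt{2\lambda_n}\,g$, the SVM objective on $t$ points is
$$
\frac1t\sum_i(1-\langle w,\xi_i\rangle)_++\frac12\|w\|^2 .
$$
Its minimizer is characterized by $w=\sum_i\alpha_i\xi_i$ with $\alpha_i\in[0,1/t]$, where $\alpha_i=1/t$ if the margin $\langle w,\xi_i\rangle$ is below $1$ and $\alpha_i=0$ if it is above $1$.

For large $n$ all coordinates of $\xi$ are nonnegative, so all margins are nonnegative. Assumption 1 thus holds with $L=1$ and $\beta=2\theta^2$. Lemma B.1 proves the claim about the training error and the corrected estimate.

Now let $t\in\{n_T,n\}$, and let $\pi_1,\pi_2,\pi_3$ be the frequencies of the three types in the training sample. Each equals $1/3+o_P(\theta)$. With probability tending to one, all the values of $U$ in the sample are distinct. Define
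$$
p_1=\frac{1/4-(\pi_3-1/3)/\theta}{1+n/(3t\pi_1)},\qquad p_2=\frac14-(1-\theta q)p_1 .
$$
Then
$$p_1=\frac{t}{4(t+n)}+o_P(1),$$
and the leading term lies in $[1/12,1/8]$. So $0<p_1<\pi_1$ and $0<p_2<\pi_2$ with probability tending to one.

Give the three types the total weights $p_1,p_2,\pi_3$, shared equally within each type. The resulting vector $w$ has first coordinates $w_1=1/2$ and $w_2=\pi_3+\theta p_1$. A type 1 training point has margin
$$
1-\theta q+\theta w_2+\frac{\theta^2np_1}{3t\pi_1}=1 .
$$
Type 2 points have margin $1$, and type 3 points have margin $w_2<1$. The optimality conditions hold, so $w$ is the SVM solution.

Its loss is at most $\theta|q-w_2|=O_P(\theta^2)$ on every type 1 point, zero on type 2, and $1-w_2$ on type 3. Its risk is therefore
$$
\frac29-\frac\theta3\cdot\frac{t}{4(t+n)}+o_P(\theta).\tag{C.3}
$$
For $t=n_T$, the validation error has the same expansion, because the frequency of type 3 in the validation fold is $1/3+o_P(\theta)$. Subtracting gives
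$$
\frac{\widehat R_{CV}-R(g_0)}\theta\longrightarrow\frac13\Big(\frac18-\frac{K-1}{4(2K-1)}\Big)=\frac1{24(2K-1)}
$$
in probability. ∎

### C.5 Proof of Proposition 6.1

Fix one learner. By (B.2) and Proposition A.1, with probability at least $1-\delta/(2|\mathcal M|)$,
$$
|D_{[n]}|\le C\big(\beta u\log n+L\sqrt{u/n}\big).
$$

For $\widehat\omega$ we need a bound without the $n^{-1/2}$ term. Following an idea of Klochkov and Zhivotovskiy (2021), we arrange to apply Proposition A.1 with $M=0$. For fixed $o$, put $\bar\ell_{ij}(o)=\mathbb E_i\ell(g_j,o)$. This is within $2\beta$ of $\ell(g_j,o)$. Define
$$
F_i=\ell(g_{j(i)},O_i)-\frac1{K-1}\sum_{j\ne j(i)}\bar\ell_{ij}(O_i).
$$
Then $|\widehat\omega-n^{-1}\sum_iF_i|\le2\beta$. Moreover, $\mathbb E_iF_i$ is within $2\beta$ of
$$R(g_{j(i)})-\frac1{K-1}\sum_{j\ne j(i)}R(g_j),$$
and these quantities sum to zero over $i$. Hence, with $\xi_i=F_i-\mathbb E_iF_i$,
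$$\Big|\widehat\omega-\frac1n\sum_i\xi_i\Big|\le4\beta.$$

All the $g_j$ have the same law, so $\mathbb E[F_i\mid O_i]=0$ and thus $\mathbb E[\xi_i\mid O_i]=0$. The off-$i$ differences of $\xi_i$ are at most $8\beta$. Proposition A.1 gives $\widehat\omega\le C\beta u\log n$ with probability at least $1-\delta/(2|\mathcal M|)$.

By (2.1), the error of the corrected estimate is at most $|D_{[n]}|+\widehat\omega$. The uncorrected estimate has an additional error of at most $|\Gamma|$, which is bounded by (3.1). Take a union bound over $\mathcal M$. The excess risk is at most twice the largest estimation error, which proves both upper bounds.

For the converse, use the notation of Appendix C.4. Let $p^\circ$ be the midpoint of $1/8$ and $(K-1)/(4(2K-1))$, and put $w^\circ=(1/2,\ 1/3+\theta p^\circ,\ 0)$. The risk of $w^\circ$ and both of its CV estimates equal $2/9-\theta p^\circ/3+o_P(\theta)$. By (C.3), with probability tending to one, K-fold CV prefers $w^\circ$ and the corrected estimate prefers the SVM. The difference of their risks is
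$$
\frac\theta3\Big(\frac18-p^\circ\Big)+o_P(\theta)=\frac{\theta\,(1+o_P(1))}{48(2K-1)}.\qquad∎
$$

## D PROOF OF THEOREM 3.4

Put $\tau=\alpha N$. For a training sample $S$, let $f=\widehat R_S$, and let $u_{k+1}=u_k-\alpha\nabla f(u_k)$, with $u_0=0$, be the full-gradient iterates.

The gradient step is nonexpansive, so $\|\nabla f(u_k)\|$ is nonincreasing. The descent lemma gives $\frac\alpha2\sum_k\|\nabla f(u_k)\|^2\le L$. Hence
$$
\|\nabla f(u_k)\|^2\le\frac{2L}{\alpha(k+1)}.\tag{D.1}
$$

The expected generalization gap of $w_N$ is at most $2G^2\tau/|S|$ in absolute value (Hardt et al., 2016). The same bound holds for $u_N$. Indeed, replacing one observation changes $\nabla f$ by at most $2G/|S|$, and hence moves $u_N$ by at most $2G\tau/|S|$.

**Step 1: SGD and gradient descent on the same sample.** Condition on $S$. The gradient noise is conditionally centered, so nonexpansiveness gives $\mathbb E\|w_k-u_k\|^2\le k\alpha^2G^2\le\tau\nu$. By convexity and (D.1),
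$$
\mathbb Ef(w_N)\ge f(u_N)-\sqrt{2L\nu}.
$$

For the other direction we use the suffix-averaging argument of Shamir and Zhang (2013). Let $x$ be determined by the history up to $w_{k_0}$. Expanding $\|w_{k+1}-x\|^2$ and summing gives
$$
\sum_{k=k_0}^N\mathbb E[f(w_k)-f(x)]\le\frac{\mathbb E\|w_{k_0}-x\|^2}{2\alpha}+\frac{(N-k_0+1)\nu}2 .\tag{D.2}
$$
Let $F_m$ be the average of the last $m$ values of $\mathbb Ef(w_k)$, $k\le N$. Taking $k_0=N-m$ and $x=w_{k_0}$ in (D.2) gives $F_m-F_{m+1}\le\nu/(2m)$. Thus
$$\mathbb Ef(w_N)\le F_m+\tfrac\nu2\log(eN).$$

Now take $m=\lceil\frac N2\sqrt{\nu/L}\rceil$, $k_0=N-m+1\ge N/2$ and $x=u_{k_0}$. Then (D.2) gives
$$
F_m\le f(u_{k_0})+\frac{N\nu}{2m}+\frac\nu2\le f(u_{k_0})+\sqrt{L\nu}+\frac\nu2 .
$$
By convexity and (D.1),
$$
f(u_{k_0})-f(u_N)\le\alpha(m-1)\|\nabla f(u_{k_0})\|^2\le\frac{4L(m-1)}N\le2\sqrt{L\nu}.
$$
Combining these bounds,
$$
|\mathbb Ef(w_N)-f(u_N)|\le3\sqrt{L\nu}+\nu\log(eN).\tag{D.3}
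$$

**Step 2: gradient descent on a fold and on the full sample.** We compare the two trajectories in the manner of Amir et al. (2022). Let $u_k$ be trained on $[n]$ and $u'_k$ on $T=T_1$. By nonexpansiveness,
$$
\|u_N-u_N'\|\le\alpha\sum_{k<N}\|\nabla\widehat R_T(u_k)-\nabla\widehat R_{[n]}(u_k)\| .
$$
Each $u_k$ is a symmetric function of the sample, so we may treat $T$ as a uniformly random subset of size $n_T$. The variance formula for sampling without replacement bounds the second moment of each summand by
$$\frac{G^2}{(K-1)(n-1)}\le\frac{4G^2}{Kn}.$$
Thus $\mathbb E\|u_N-u_N'\|\le2G\tau/\sqrt{Kn}$. By convexity and (D.1), both
$$
\mathbb E[\widehat R_T(u_N')-\widehat R_T(u_N)]\quad\text{and}\quad\mathbb E[\widehat R_{[n]}(u_N)-\widehat R_{[n]}(u_N')]
$$
are at most $\sqrt{8L\beta/K}$.

By symmetry, $\mathbb E\widehat R_T(u_N)=\mathbb E\widehat R_{[n]}(u_N)$. The generalization bound gives
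$$\mathbb E[\widehat R_{[n]}(u_N')-\widehat R_T(u_N')]=\tfrac1K\,\mathbb E[R(u_N')-\widehat R_T(u_N')]\le2\beta.$$
Therefore
$$
|\mathbb E\widehat R_T(u_N')-\mathbb E\widehat R_{[n]}(u_N)|\le3\sqrt{L\beta/K}+2\beta .
$$

Finally, apply (D.3) on both samples, and add the two generalization gaps of SGD, which total at most $6\beta$. This gives the stated bound. ∎
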